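# Strict Feasibility for Differentiable $P_*$-Mappings in $L^p$, $2\le p<\infty$: The Exact Class of Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a box in $L^p(\mu)$, $2\le p<\infty$, and let $F:K\to L^{p'}(\mu)$ be a continuous, Gâteaux differentiable $P_*$-mapping whose feasible constant perturbations form a set with nonempty interior. We prove that the solution set of the variational inequality is nonempty and bounded if and only if the problem is strictly feasible, provided that $\mu$ is purely atomic on the set where $K$ imposes no bound. This includes the complementarity problem on $L^p_+$. No compactness, weak continuity or pseudo-monotonicity is assumed, and differentiability is unnecessary when $\mu$ is purely atomic. The condition on the box is exact: on every other box, and for every $\kappa>0$, some continuous, Gâteaux differentiable $P_*(\kappa)$-mapping gives a strictly feasible problem with an unbounded solution set.

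## 1. Introduction

Throughout, $(\Omega,\mu)$ is a $\sigma$-finite measure space, $2\le p<\infty$, $X=L^p(\mu)$ and $X^*=L^{p'}(\mu)$. A *box* is a nonempty set
$$K=\{x\in X: a\le x\le b\ \text{a.e.}\},$$
where $a,b:\Omega\to[-\infty,\infty]$ are measurable. For a continuous mapping $F:K\to X^*$, the variational inequality problem $VIP(K,F)$ asks for $x\in K$ with
$$\langle F(x),y-x\rangle\ge0\quad\text{for all }y\in K.$$
Its solution set is $SOL(K,F)$. For $K=L^p_+$ this is the complementarity problem $x\ge0$, $F(x)\ge0$, $xF(x)=0$.

Let $\operatorname{barr}(K)$ be the barrier cone of $K$, and put
$$Q:=F(K)+\operatorname{barr}(K).$$
Thus $Q$ consists of those $q$ for which $VIP(K,F-q)$ is feasible. We call $VIP(K,F)$ *strictly feasible* if $0\in\operatorname{int}Q$. When the barrier cone has interior points, this is the usual condition $F(K)\cap\operatorname{int}(-\operatorname{barr}(K))\ne\emptyset$. Unlike that condition, it can also hold on an infinite-dimensional cone $L^p_+$.

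Interior point and continuation methods rest on strict feasibility, so one wants to know when it is equivalent to the solution set being nonempty and bounded. McLinden [15] treated maximal monotone problems. For pseudo-monotone mappings in the sense of Karamardian, the equivalence on cones of $\mathbb R^n$ is Theorem 2.4.4 of Facchinei and Pang [7]. He and Ng [11] and He [10] studied infinite-dimensional problems, the latter for stably pseudo-monotone mappings in reflexive spaces. Liu [13], whose paper is our starting point, proved the equivalence for pseudo-monotone compact fields in Hilbert spaces by degree theory, assuming $\operatorname{int}\operatorname{barr}(K)\neq\emptyset$.

A second line of work concerns boxes. Ravindran and Gowda [17] studied $P_0$-functions on boxes of $\mathbb R^n$. Zhao and Li [19] proved the equivalence on $\mathbb R^n_+$ for $P_*$-mappings, the nonlinear version of the matrix class of [12]. Their theorem is the closest predecessor of ours.

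The usual ways of passing to infinite dimensions use compactness, Minty's lemma, or a condition such as $(S)_+$ or $(M)$; see [5] and the recent paper [3]. Order methods are used in [1], [16]. A $P_*$-mapping need not have such properties, and its solution set can be neither convex nor weakly closed (Example 2.1).

We determine the boxes of $L^p$ on which the theorem of Zhao and Li remains true. The answer depends only on the *free set*
$$\Omega_K:=\{a=-\infty\}\cap\{b=+\infty\}.$$
Fix $\kappa>0$, and consider the continuous, Gâteaux differentiable $P_*(\kappa)$-mappings with $\operatorname{int}Q\neq\emptyset$. **The equivalence holds for all of them if and only if $\mu$ is purely atomic on $\Omega_K$** (Theorems 3.1 and 3.2). In particular, it holds for complementarity problems in $L^p$ and on all boxes of $\ell^p$. It fails for mixed problems with a nonatomic family of free variables, however small $\kappa$ is. Such a problem can even be strictly feasible and unsolvable (Example 3.1).

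The hypothesis $\operatorname{int}Q\ne\emptyset$ follows from $\operatorname{int}\operatorname{barr}(K)\neq\emptyset$, and it is plainly necessary for strict feasibility. Neither of the classes of $P_*$-mappings and pseudo-monotone mappings contains the other, so our result does not contain that of [13].

## 2. Preliminaries

Pointwise statements are understood almost everywhere, and $\rightharpoonup$ denotes weak convergence. We write
$$\operatorname{barr}(K)=\{\beta\in X^*:\sup_{x\in K}\langle\beta,x\rangle<\infty\},\qquad Jx=|x|^{p-2}x.$$
We say that $\mu$ is *purely atomic on* a set if that set is, up to a null set, a countable and possibly empty union of atoms.

Suppose that $\beta\in\operatorname{int}\operatorname{barr}(K)$ and $0\in\operatorname{int}Q$. Then $-t\beta\in F(y)+\operatorname{barr}(K)$ for some $t>0$ and $y\in K$, whence $-F(y)\in\operatorname{int}\operatorname{barr}(K)$. Conversely, such a $y$ gives $0\in\operatorname{int}Q$. So the two notions of strict feasibility agree in this case.

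Elements of a box can be pasted together along measurable sets. Therefore the following are equivalent for $x\in K$:

- $x\in SOL(K,F)$;
- $(y-x)F(x)\ge0$ pointwise for every $y\in K$;
- $x=a$ on $\{F(x)>0\}$ and $x=b$ on $\{F(x)<0\}$.

Let $\kappa\ge0$ and $\gamma=1+4\kappa$, and let $W$ be the set of measurable $w$ with $1\le w\le\gamma$. When $xf$ is integrable, put
$$[x,f]:=\gamma\int(xf)^+\,d\mu-\int(xf)^-\,d\mu=\max_{w\in W}\int wxf\,d\mu .$$
This is a sublinear, increasing function of the product $xf$. It satisfies $|[x,f]|\le\gamma\int|xf|$, and it equals $\int xf$ when $xf\le0$. We call $F$ a *$P_*(\kappa)$-mapping* if
$$[x-y,F(x)-F(y)]\ge0\quad\text{for all }x,y\in K.\tag{1}$$
For $\kappa=0$ this is monotonicity, and for a finite counting measure it is the usual definition.

We call $F$ *Gâteaux differentiable* if for every $x\in K$ there is a bounded linear $F'(x):X\to X^*$ with
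$$\|F(x+t(y-x))-F(x)-tF'(x)(y-x)\|=o(t)\quad(t\downarrow0)$$
for each $y\in K$. Our standing hypothesis is the following.

**(H)** $F$ is a continuous $P_*(\kappa)$-mapping, and either $F$ is Gâteaux differentiable or $\mu$ is purely atomic.

Since $p\ge2$, the mapping $J$ is continuous and Gâteaux differentiable. It is also pointwise increasing. Hence (H) passes from $F$ to $F+\varepsilon J-q$ for $\varepsilon\ge0$ and $q\in X^*$.

**Example 2.1.** Let $\mu$ be Lebesgue measure on $[0,1]$, let $K=\{|x|\le1\}$, and let $0<\theta<1$. Define $F(x)$ to be the constant function $\int(x+\theta x^2/2)\,d\mu-\theta/2$. The weight $w=(1+\theta(x+y)/2)/(1-\theta)$ shows that (1) holds with $\gamma=(1+\theta)/(1-\theta)$. The Rademacher functions and their negatives are solutions, but their weak limit $0$ is not.

We first prove solvability on order intervals. We use the following form of Maurey's factorization theorem.

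**Lemma 2.1** (see [14]). *For every bounded linear $M:X\to X^*$ there is a strictly positive $\rho\in L^{p/(p-2)}$, with $\rho\in L^\infty$ if $p=2$, such that*
$$|\langle Mh,k\rangle|^2\le\int\rho h^2\,d\mu\int\rho k^2\,d\mu\quad\text{for all }h,k\in X.$$

We recall the standard argument for $p>2$. The inequalities of Khintchine and Hölder give
$$\sum_i|\langle Mh_i,k_i\rangle|\le C\Big\|\sum_i(h_i^2+k_i^2)\Big\|_{p/2}$$
for finite families. The minimax theorem, applied on the positive part of the unit ball of $L^{p/(p-2)}$, gives a single $\rho_0$ with $|\langle Mh,k\rangle|\le C\int\rho_0(h^2+k^2)$ for all $h,k$. Replace $(h,k)$ by $(th,k/t)$, minimize over $t$, and take a strictly positive $\rho\ge2C\rho_0$.

The next lemma says that $P_*$-operators are row sufficient. For matrices this is due to Guu and Cottle [8].

**Lemma 2.2.** *Let $M:X\to X^*$ be bounded and linear, with $[h,Mh]\ge0$ for all $h\in X$. If $\varphi\in X$ and $\varphi M^*\varphi\le0$ pointwise, then $\varphi M^*\varphi=0$.*

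*Proof.* Restricting to functions supported on $\{\varphi\ne0\}$, we may assume that $\varphi$ vanishes nowhere. Put $c=-M^*\varphi/\varphi\ge0$ and $m=\rho+c$, with $\rho$ from Lemma 2.1. Let $V=L^2(m\mu)$ and $V^*=L^2(m^{-1}\mu)$, paired by integration against $\mu$.

Then $\varphi\in V$, and $X\cap V$ is dense in $V$. By Lemma 2.1, $M$ extends from $X\cap V$ to a bounded operator $V\to V^*$. By continuity,
$$[h,Mh]\ge0,\qquad\langle Mh+ch,\varphi\rangle=0\qquad(h\in V).$$

Fix $\lambda>0$, and put $L_th=t(Mh+ch)+\lambda mh$ for $0\le t\le1$. We have
$$0\le[h,L_th-\lambda mh]\le\gamma\|h\|_V\|L_th\|_{V^*}-\lambda\|h\|_V^2 .$$
So the operators $L_t$ are uniformly bounded below. Since $L_0$ is onto, the method of continuity shows that $L_1$ is onto.

Let $L_1h=c\varphi$. As $h(\varphi-h)\le\varphi^2/4$,
$$0\le[h,Mh]=[h,c(\varphi-h)-\lambda mh]\le\frac\gamma4\int c\varphi^2-\lambda\|h\|_V^2 .$$
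Consequently
$$\int c\varphi^2=\langle L_1h,\varphi\rangle=\lambda\int mh\varphi\le\lambda\|h\|_V\|\varphi\|_V=O(\sqrt\lambda).$$
Letting $\lambda\downarrow0$ gives $c\varphi^2=0$. ∎

An *order interval* is a box $B=[u,v]$ with $u,v\in X$. For $x\in B\subset K$, put
$$\operatorname{gap}_B(x):=\int\big((x-u)F(x)^++(v-x)F(x)^-\big)\,d\mu .$$
This function is continuous, and it vanishes exactly on $SOL(B,F)$.

**Lemma 2.3.** *Under (H), $\inf_B\operatorname{gap}_B=0$ for every order interval $B\subset K$.*

*Proof.* If $\mu$ is purely atomic, then $B$ is compact, so $F(B)$ is bounded. Freeze the coordinates outside the first $n$ atoms and solve the remaining finite-dimensional problem by the Hartman–Stampacchia theorem [9]. The gaps of these points tend to $0$.

Now let $F$ be Gâteaux differentiable. Put $\ell=v-u$. Use the measure $\ell^p\mu$ on $\{\ell>0\}$ and the mapping $x\mapsto\ell^{1-p}F(u+\ell x)$. This preserves (H) and the gap, so we may assume that $\mu$ is finite and $B=\{0\le x\le1\}$.

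Fix $\varepsilon>0$, let $\sigma(s)=1/(1+e^{-s})$, and define
$$\Phi:L^1\to L^1,\qquad\Phi(s)=\varepsilon s+F(\sigma(s)).$$
We find a zero of $\Phi$ by the normal solvability argument of Pohožaev and Browder (see [4]).

*The range of $\Phi$ is closed.* Let $x=\sigma(s)$ and $\tilde x=\sigma(\tilde s)$. Since $0<\sigma'\le1/4$, (1) gives
$$4\varepsilon\|x-\tilde x\|_2^2\le\gamma\|\Phi(s)-\Phi(\tilde s)\|_1 .$$
If $\Phi(s_n)$ converges, then $\sigma(s_n)$ converges in $L^2$, and hence in $X$, being uniformly bounded. So $F(\sigma(s_n))$ converges. Therefore $s_n$ converges in $L^1$ to some $s$, and $\Phi(s_n)\to\Phi(s)$.

By Ekeland's principle [6], there is $r=\Phi(s)$ such that
$$\|\tilde r\|_1\ge\|r\|_1-\tfrac12\|\tilde r-r\|_1\quad\text{for all }\tilde r\in\Phi(L^1).\tag{2}$$
Put $x=\sigma(s)$, $D=x(1-x)>0$ and $M=F'(x)$. For $k\in L^\infty$ and small $t>0$ we have $x+tDk=\sigma(s_t)$, where
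$$s_t=s+\log(1+t(1-x)k)-\log(1-txk)=s+tk+O(t^2)$$
uniformly on $\Omega$. Hence
$$\Phi(s_t)=r+tTk+o(t),\qquad Tk:=\varepsilon k+M(Dk).$$
Moreover, (1) gives $[Dk,M(Dk)]\ge0$. The functions $Dk$ are dense in $X$, so $[h,Mh]\ge0$ for all $h\in X$.

*The space $T(L^\infty)$ is dense in $L^1$.* If $\varphi\in L^\infty$ annihilates it, then $\varepsilon\varphi+DM^*\varphi=0$. Thus $\varphi M^*\varphi=-\varepsilon\varphi^2/D$, and Lemma 2.2 gives $\varphi=0$.

Suppose that $r\ne0$, and choose $k$ with $\|Tk+r\|_1\le\|r\|_1/4$. Then $\|\Phi(s_t)\|_1\le(1-3t/4)\|r\|_1+o(t)$. On the other hand, (2) gives $\|\Phi(s_t)\|_1\ge(1-5t/8)\|r\|_1+o(t)$. This contradiction shows that $r=0$. So $F(x)=-\varepsilon s$, and
$$\operatorname{gap}_B(x)=\varepsilon\int\frac{|s|}{1+e^{|s|}}\,d\mu\le\varepsilon\mu(\Omega).$$
As $\varepsilon$ is arbitrary, the lemma follows. ∎

Example 2.1 shows that we cannot pass to a weak limit of approximate solutions. We use weighted limits instead.

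**Lemma 2.4.** *Let $x_n\in K$, $x_n\rightharpoonup\bar x$ and $|x_n|\rightharpoonup m$. Let $y\in X$ and $f\in X^*$ satisfy $\liminf[y-x_n,f]\ge0$. Then there is $z\in K$ with*
$$[y-z,f]\ge0,\qquad|z|\le\gamma m.$$
*If all $x_n$ lie in an order interval $[u,v]$, then also*
$$z-u\ge(\bar x-u)/\gamma,\qquad v-z\ge(v-\bar x)/\gamma .$$

*Proof.* Let $w_n\in W$ attain the maximum in $[y-x_n,f]$. Pass to a subsequence along which $w_n\to w\in W$ weak$^*$ and $w_nx_n$ converges weakly in $X$. For the first convergence, use weak compactness in $L^2$ of an equivalent finite measure. Write the second limit as $wz$. Then
$$[y-z,f]\ge\int w(y-z)f\ge0 .$$

The inequalities $w_na\le w_nx_n\le w_nb$ pass to the limit, as one sees by testing on sets of finite measure where the relevant bound is bounded. Hence $z\in K$. The other assertions follow in the same way from
$$|w_nx_n|\le\gamma|x_n|,\qquad w_n(x_n-u)\ge x_n-u,\qquad w_n(v-x_n)\ge v-x_n .\qquad∎$$

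**Proposition 2.1.** *Under (H), $SOL(B,F)\ne\emptyset$ for every order interval $B=[u,v]\subset K$.*

*Proof.* By Lemma 2.3, choose $x_n\in B$ with $\operatorname{gap}_B(x_n)\to0$. We may assume that $x_n\rightharpoonup\bar x$ and that $|x_n|$ converges weakly. Put
$$u_1=u+\frac{\bar x-u}{2\gamma},\qquad v_1=v-\frac{v-\bar x}{2\gamma},\qquad B_1=[u_1,v_1]\subset B .$$
We claim that
$$\operatorname{gap}_B(y)\le(1+\gamma)\operatorname{gap}_{B_1}(y)\quad\text{for all }y\in B_1.\tag{3}$$

Let $y\in B_1$ and $f=F(y)$. By (1),
$$0\le[y-x_n,f]+\gamma\operatorname{gap}_B(x_n).$$
Lemma 2.4 then gives $z$ with $[y-z,f]\ge0$, $z-u_1\ge u_1-u$ and $v_1-z\ge v-v_1$. Consider the nonnegative functions
$$\alpha=(y-u_1)f^++(v_1-y)f^-,\qquad\beta=(u_1-u)f^++(v-v_1)f^- .$$
We have $(y-z)f\le\alpha-\beta$, so $0\le\gamma\int\alpha-\int\beta$. Since $\operatorname{gap}_{B_1}(y)=\int\alpha$ and $\operatorname{gap}_B(y)=\int\alpha+\int\beta$, this proves (3).

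Repeating the construction gives nested intervals $B_j=[u_j,v_j]$ with
$$v_j-u_j=\Big(1-\frac1{2\gamma}\Big)^j(v-u),\qquad\operatorname{gap}_B\le(1+\gamma)^j\operatorname{gap}_{B_j}\ \text{ on }B_j .$$
By Lemma 2.3, applied to $B_j$, there are $y_j\in B_j$ with $\operatorname{gap}_B(y_j)\le1/j$. The diameters of the $B_j$ tend to $0$, so the $y_j$ converge in norm. Their limit is a solution. ∎

**Proposition 2.2.** *Assume (H), and fix a strictly positive $e\in X$.*

*(a) Let $[z_-,z_+]$ be an order interval. Suppose that for every $y\in K$ there is $z\in K\cap[z_-,z_+]$ with $[y-z,F(y)]\ge0$. Then $SOL(K,F)$ meets $[z_--e,z_++e]$.*

*(b) If a bounded sequence $(x_n)$ in $K$ satisfies $\liminf[y-x_n,F(y)]\ge0$ for every $y\in K$, then $SOL(K,F)\ne\emptyset$.*

*(c) $SOL(K,F+\varepsilon J-q)\ne\emptyset$ for all $\varepsilon>0$ and $q\in X^*$.*

*Proof.* (a) The set $B=K\cap[z_--e,z_++e]$ is an order interval. Take $y\in SOL(B,F)$, and let $z$ correspond to $y$. Since $z\in B$, we have $(y-z)F(y)\le0$ pointwise. As $[y-z,F(y)]\ge0$, this product vanishes.

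On $\{F(y)>0\}$ we therefore have
$$\max(a,z_--e)=y=z>z_--e,$$
which forces $y=a$. Likewise $y=b$ on $\{F(y)<0\}$. Thus $y\in SOL(K,F)$.

(b) Pass to a subsequence as in Lemma 2.4, and apply (a) with $z_\pm=\pm\gamma m$.

(c) Put $G=F+\varepsilon J-q$ and fix $x_0\in K$. Let $K_n=K\cap[x_0-ne,x_0+ne]$, and take $x_n\in SOL(K_n,G)$. Since $(x_n-x_0)G(x_n)\le0$, (1) gives
$$\begin{aligned}0&\le[x_n-x_0,\ q-F(x_0)-\varepsilon Jx_n]\\&\le\gamma\|x_n-x_0\|\,\|q-F(x_0)\|+\varepsilon\gamma\|x_0\|\,\|x_n\|^{p-1}-\varepsilon\|x_n\|^p .\end{aligned}$$
So $(x_n)$ is bounded. For $y\in K_n$, (1) applied to $G$ gives $[y-x_n,G(y)]\ge0$. The increasing union of the $K_n$ is dense in $K$, and $G$ is continuous. Hence (b) applies to $G$. ∎

## 3. Main Results

**Theorem 3.1.** *Let $K$ be a box in $L^p(\mu)$, $2\le p<\infty$, such that $\mu$ is purely atomic on $\Omega_K$. Suppose that $F$ satisfies (H) and that $Q=F(K)+\operatorname{barr}(K)$ has nonempty interior. Then the following are equivalent.*

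*(i) $VIP(K,F)$ is strictly feasible.*

*(ii) $SOL(K,F)$ is nonempty and bounded.*

*(iii) There are $\delta,R>0$ such that, whenever $\|q\|<\delta$, the set $SOL(K,F-q)$ is nonempty and lies in $\{\|x\|\le R\}$.*

*Proof.* Clearly (iii) implies (ii). It also implies (i), because $x\in SOL(K,F-q)$ gives $q-F(x)\in\operatorname{barr}(K)$.

For the remaining implications, let
$$\Sigma:=\{(x,q):x\in SOL(K,F+\varepsilon J-q)\text{ for some }\varepsilon\in[0,1]\}.$$
We shall show that each of (i) and (ii) implies the existence of $\delta,R>0$ with
$$(x,q)\in\Sigma,\ \|q\|<\delta\ \Longrightarrow\ \|x\|\le R.\tag{4}$$

This is enough. Indeed, let $\|q\|<\delta$. Proposition 2.2(c) gives $x_n\in SOL(K,F+J/n-q)$, and these points are bounded by (4). By (1),
$$[y-x_n,F(y)-q+Jx_n/n]\ge0\quad\text{for all }y\in K.$$
Proposition 2.2(b) shows that $SOL(K,F-q)$ is nonempty, and (4) bounds it.

*Step 1: an estimate from feasibility.* The following adapts an estimate of Brézis and Haraux [2]. Let $g=F(y)+\beta\in Q$, where $y\in K$ and $\beta\in\operatorname{barr}(K)$. By pasting,
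$$\int((x-y)\beta)^+\le\sup_{v\in K}\langle\beta,v-y\rangle<\infty\quad\text{for all }x\in K.$$
For $(x,q)\in\Sigma$ we have, pointwise,
$$\begin{aligned}(x-y)(F(x)-F(y))&\le(x-y)(q-\varepsilon Jx-g+\beta)\\&\le x(q-g)+|y||q-g|+|y|^p+((x-y)\beta)^+ .\end{aligned}$$
Here we used $|y||x|^{p-1}-|x|^p\le|y|^p$. By (1), there is an integer $N=N(g)$ such that
$$[x,q-g]\ge-N(1+\|q\|)\quad\text{for all }(x,q)\in\Sigma.\tag{5}$$

Suppose now that (4) fails. Take $(x_n,q_n)\in\Sigma$ with $q_n\to0$ and $\|x_n\|\to\infty$, and put $d_n=x_n/\|x_n\|$. Then (5) gives
$$\liminf[d_n,-g]\ge0\quad\text{for all }g\in Q.\tag{6}$$

*Step 2: locating the mass of $d_n$.* Call a set of finite measure *one-sided* if it is an atom, or $a$ is bounded below on it, or $b$ is bounded above on it. By the hypothesis on $\Omega_K$, countably many such sets cover $\Omega$ up to a null set. Hence the bounded functions supported on finite unions of one-sided sets form a dense subspace $\mathcal D$ of $X^*$.

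As in Rockafellar's local boundedness theorem [18], we use Baire's theorem. For fixed $N$, the set of $g\in X^*$ satisfying (5) is closed. These sets cover $Q$, so one of them contains a closed ball, with center $g_0$ and radius $r>0$. Passing to a smaller ball, we may assume that $g_0\in\mathcal D$.

Since $\|Jd_n\|=1$, we may take $g=g_0+rJd_n$ in (5). This gives
$$r\|x_n\|\le N(1+\|q_n\|)+\gamma\|q_n\|\,\|x_n\|+\gamma\int|x_ng_0| .$$
Thus $\liminf\int|d_ng_0|\ge r/\gamma$. After passing to a subsequence, there is a one-sided set $S$ with $\int_S|d_n|\to\eta>0$.

The $x_n$ have a common constant lower bound or a common constant upper bound on $S$. If $S$ is an atom, this holds after passing to a further subsequence. Replacing $K$ by $-K$ and $F$ by $-F(-\,\cdot)$ if necessary, we assume a lower bound. Then $d_n^-\to0$ uniformly on $S$. We may also assume that $d_n\rightharpoonup d$ and $|d_n|\rightharpoonup m$. It follows that
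$$d\ge0\text{ on }S,\qquad\int_Sd\,d\mu=\eta>0.\tag{7}$$

*Step 3: (i) cannot hold.* If it did, then $t1_S\in Q$ for some $t>0$. But $[d_n,-t1_S]\to-t\eta$, contrary to (6).

*Step 4: (ii) cannot hold.* Suppose that $x_0\in SOL(K,F)$, and let $t>0$. Fix $y\in K$. By (1), $[y-x_0,F(y)]\ge0$, so there is $w_0\in W$ with
$$\int w_0(y-x_0)F(y)\ge0 .$$

Let $w_n\in W$ attain the maximum in $[d_n,-F(y)]$, and let $k$ be the weak limit of a subsequence of $(w_nd_n)$. By (6), $\int kF(y)\le0$. Moreover $|k|\le\gamma m$, and $k\ge d$ on $S$. Since
$$a/\|x_n\|\le d_n\le b/\|x_n\|,$$
we have $k\ge0$ on $\{a>-\infty\}$ and $k\le0$ on $\{b<\infty\}$.

Therefore $z:=x_0+tk/w_0$ belongs to $K$, and
$$[y-z,F(y)]\ge\int w_0(y-x_0)F(y)-t\int kF(y)\ge0 .$$
Also $z\in[z_-,z_+]$, where
$$z_-=x_0+\frac t\gamma\,d\,1_S-t\gamma m\,1_{\Omega\setminus S},\qquad z_+=x_0+t\gamma m .$$
These endpoints do not depend on $y$. By Proposition 2.2(a), there is a solution $x_t\ge z_--e$. By (7),
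$$\int_Sx_t\ge\int_S(x_0-e)+\frac{t\eta}{\gamma}\longrightarrow\infty\qquad(t\to\infty).$$
So $SOL(K,F)$ is unbounded.

Thus each of (i) and (ii) implies (4), and hence (iii). ∎

The assumption $\operatorname{int}Q\neq\emptyset$ cannot be omitted, even for monotone mappings. For $F(x)=(x_n/n)_n$ on $\ell^2_+$, the solution set is $\{0\}$. However, $(t/n)_n\notin Q$ for every $t>0$.

**Corollary 3.1.** *Let $F:L^p_+\to L^{p'}$ satisfy (H). Suppose that for every $q$ of sufficiently small norm there is $x\ge0$ with $F(x)\ge q$. Then the solution set of the complementarity problem is nonempty and bounded.*

*Proof.* Here $\Omega_K=\emptyset$ and $\operatorname{barr}(K)=-L^{p'}_+$, so the hypothesis says that $0\in\operatorname{int}Q$. ∎

When $\kappa=0$, strict feasibility bounds the solution set on every box. This follows from (5) with $q=0$ and the uniform boundedness principle. When $\kappa>0$, the restriction on the box is necessary.

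**Theorem 3.2.** *Let $K$ be a box in $L^p(\mu)$, $2\le p<\infty$, such that $\mu$ is not purely atomic on $\Omega_K$. For every $\kappa>0$ there is a continuous, Gâteaux differentiable $P_*(\kappa)$-mapping $F:K\to X^*$ with the following properties.*

*(a) $VIP(K,F-q)$ is solvable for every $q\in X^*$. In particular $Q=X^*$, and $VIP(K,F)$ is strictly feasible.*

*(b) $SOL(K,F)$ is unbounded.*

*Proof.* Choose a nonatomic $S\subset\Omega_K$ with $0<\mu(S)<\infty$. Then $K$ is the product of $L^p(S)$ and a box over $\Omega\setminus S$. On the second factor we use the mapping $J$. Its variational inequalities are solved by minimizing $\|x\|^p/p-\langle q,x\rangle$ over that factor. After scaling $\mu$, it therefore suffices to treat $K=X$ over a nonatomic probability space.

*Construction.* Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian variables. Put
$$c_n(x)=\int x\xi_n\,d\mu,\qquad Px=\sum_nc_n(x)\xi_n .$$
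The $L^p$ and $L^2$ norms are proportional on centered Gaussian variables, so $P$ is a bounded projection on $X$.

Choose an even $C^2$ function $\psi$ which vanishes on $[-1,1]$, with $0\le\psi''\le1$ and $\psi(t)/|t|\to\infty$. Define the nonnegative convex function
$$f(x)=\frac1p\|x-Px\|_p^p+\sum_n\psi\Big(\frac{c_n(x)}n\Big).$$
Its derivative is
$$Ax=(I-P)^*J(x-Px)+\sum_n\frac1n\psi'\Big(\frac{c_n(x)}n\Big)\xi_n ,$$
which is monotone, continuous and Gâteaux differentiable.

Let $\theta=(\gamma-1)/(\gamma+1)\in(0,1)$, and set
$$\phi(s,u)=u+\theta\,\frac{u^2}{1+u^2}\tanh s,\qquad F(x)=\phi(x,Ax).$$
The function $\phi$ is smooth with bounded first derivatives. Hence $F:X\to X^*$ is continuous and Gâteaux differentiable. Moreover $\phi_s\ge0$ and $1-\theta\le\phi_u\le1+\theta$.

*The $P_*(\kappa)$ property.* For $x,y\in X$, write
$$F(x)-F(y)=\lambda\,(Ax-Ay)+\big(\phi(x,Ay)-\phi(y,Ay)\big),$$
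where $\lambda$ is measurable and $1-\theta\le\lambda\le1+\theta$. The last term has a nonnegative product with $x-y$. With $w=(1+\theta)/\lambda\in W$, we obtain
$$\int w(x-y)(F(x)-F(y))\ge(1+\theta)\langle Ax-Ay,x-y\rangle\ge0 .$$

*Proof of (b).* Each point $n\xi_n$ minimizes $f$. So $A(n\xi_n)=0$, and hence $F(n\xi_n)=0$.

*Proof of (a).* We must solve $F(x)=q$, and by (b) we may assume that $q\ne0$. Let $\chi(s,\tau)$ be the unique $u$ with $\phi(s,u)=\tau$.

The function $s\mapsto\tau-\chi(s,\tau)$ is continuous and nondecreasing, and its absolute value is at most $\theta$. It vanishes at $s=0$, and only there when $\tau\ne0$. Consequently
$$h(s,\tau):=\int_0^s(\tau-\chi(t,\tau))\,dt$$
is nonnegative and convex in $s$. It satisfies
$$h(s,\tau)\ge\zeta(\tau)(|s|-1),\qquad\zeta(\tau):=\min_\pm|\tau-\chi(\pm1,\tau)|,$$
and $\zeta(\tau)>0$ for $\tau\neq0$.

The continuous convex functional
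$$E(x)=f(x)+\int h(x,q)\,d\mu-\langle q,x\rangle$$
has derivative $Ax-\chi(x,q)$. Any minimizer therefore solves $F(x)=q$, and it remains to prove that $E$ is coercive.

Choose $\delta>0$ so that $S'=\{\zeta(q)\ge\delta\}$ has positive measure. There is $\eta>0$, depending only on $\mu(S')$, with $\int_{S'}|\xi|\ge\eta$ for every standard Gaussian $\xi$. Hence
$$\int h(x,q)\ge\delta\eta\|Px\|_2-\delta\|x-Px\|_p-\delta .$$

The numbers $q_n=\langle q,\xi_n\rangle$ form a sequence in $\ell^2$. Choose $N$ so that $(q_n)_{n>N}$ has norm at most $\delta\eta/2$. Then
$$\begin{aligned}E(x)\ge{}&\frac1p\|x-Px\|_p^p-(\delta+\|q\|)\|x-Px\|_p+\frac{\delta\eta}2\|Px\|_2-\delta\\&+\sum_{n\le N}\Big(\psi\Big(\frac{c_n(x)}n\Big)-q_nc_n(x)\Big).\end{aligned}$$
The finite sum is bounded below, because $\psi$ is superlinear. Thus $E(x)\to\infty$ as $\|x\|_p\to\infty$. ∎

A variant of this construction destroys existence.

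**Example 3.1.** Keep the nonatomic probability space and the notation above, and adjoin one atom of mass $1$. On the box $K=X\times[0,1]$, consider the convex function
$$\tilde f(x,s)=\frac1p\|x-Px\|_p^p+\sum_n2^{-n}(c_n(x)-s)^2-s,$$
and put
$$F(x,s)=\big(\phi(x,\nabla_x\tilde f(x,s)),\ \partial_s\tilde f(x,s)\big).$$
As before, $F$ is a continuous, Gâteaux differentiable $P_*(\kappa)$-mapping; on the new atom one uses the weight $1+\theta$.

The first component of $F(\cdot,0)$ vanishes at $0$, and it takes every other value by the proof of (a). Since $\operatorname{barr}(K)=\{0\}\times\mathbb R$, the set $Q$ is the whole dual space. So the problem is strictly feasible.

A solution would satisfy $\nabla_x\tilde f(x,s)=0$. Pairing with $\xi_n$ gives $c_n(x)=s$ for all $n$. As $(c_n(x))_n\in\ell^2$, this forces $s=0$ and $c_n(x)=0$. Then $\partial_s\tilde f=-1<0$ while $s<1$, which is impossible at a solution. Thus, for every $\kappa>0$, there is a strictly feasible problem satisfying (H) with no solution.

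We have not determined whether differentiability can be removed from Theorem 3.1 when $\mu$ is not purely atomic.
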